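# A Two-Thirds Threshold for Backlog Feedback in Multipath Flow Control

Claude

*Autonomous unpublished manuscript*

Abstract—**Dynamic optimization flow control leads to a decentralized algorithm in which each link adds its entire backlog to the excess demand that drives its price. In this paper, we determine what fraction θ of the backlog can be fed back when sources may have several routes, utilities are strongly concave, and updates are synchronous and free of delay. If 0 < θ ≤ 2/3, the algorithm converges on every strictly feasible network under a step size rule of the classical form. If 2/3 < θ ≤ 1, no such rule exists: for every step size there is a ring of two-route sources with quadratic utilities on which a stable congestion wave circulates forever. In this range, the largest normalized step size that is safe for all trajectories confined to a region of dual condition number K is of order K⁻².**

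## I. Introduction

In optimization based flow control, links compute prices and sources respond to them, so that the network as a whole maximizes utility [1], [2]. A useful feature of the dual algorithm of Low and Lapsley [2] is that its step size can be chosen with little knowledge of the network. It suffices that $\gamma<2/(\rho\bar L\bar S)$, where $1/\rho$ bounds the curvature of the utilities from below, $\bar L$ bounds the length of a route, and $\bar S$ bounds the number of routes through a link.

Imer and Başar [3] add a penalty on buffer occupancy and pose the problem as one of optimal control. They arrive at a policy that solves the static problem with each capacity $c_l$ reduced by the backlog $b_l$. To decentralize it, they apply the dual algorithm with capacities $c_l-b_l$, and leave its convergence open. With $c_l-\theta b_l$ instead, one obtains the price update of REM [4], so the algorithm of [3] is the case $\theta=1$. Yin and Low [5] prove convergence of discrete-time REM at a single link, and Paganini [6] proves global stability for networks in continuous time.

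The dual algorithm and its step size rule carry over to sources with several routes, provided each utility is strongly concave in the vector of route rates. We ask whether backlog feedback carries over in the same way. For $0<\theta\le1$, we show that a step size rule depending only on $\rho$, $\bar L$ and $\bar S$ exists if and only if $\theta\le2/3$. The weight that arises from dynamic optimization is therefore too large. Above the threshold, we also find the exact order at which the step size must shrink with the condition number. The examples behind these results use sources with two routes, and the network depends on the step size. They do not refute convergence for small step sizes in the single-route model of [3].

Routing oscillations are known to arise from shortest path routing and from a lack of strict concavity [7], [8], and strictly concave utilities have been used to obtain stable multipath dual algorithms in continuous time [9], [10]. The oscillations found here occur despite strong concavity. Our method of prescribing a cycle and then fitting a convex function to it follows work on the heavy-ball method [11]; see also the attracting cycle in [12]. Our convergence proofs adapt the energy argument of [6] to discrete time.

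Section II gives the model. The examples are constructed in Section III, and the matching convergence results are proved in Section IV. Section V discusses their implications, and Section VI concludes.

## II. The Flow Control Problem and the Algorithm

Each link $l$ has capacity $c_l$ and a buffer of size $0<B_l<\infty$. Source $s$ has one or more routes, and chooses a nonnegative vector $x_s$ of route rates from a compact convex set $\mathcal X_s$. Its utility $U_s$ is continuous and increasing, and $U_s(x_s)+\|x_s\|^2/(2\rho)$ is concave. Let $U=\sum_sU_s$ and $\mathcal X=\prod_s\mathcal X_s$. The link-route incidence matrix $R$ satisfies $\|R\|^2\le\bar L\bar S$. We assume strict feasibility: $Rx<c$ for some $x\in\mathcal X$.

Let $x^*$ maximize $U$ over $\mathcal X$ subject to $Rx\le c$. The dual function is

$$D(p)=\max_{x\in\mathcal X}\{U(x)-p^T(Rx-c)\}.$$

Denote the maximizer by $x(p)$, and the excess demand by $F(p)=Rx(p)-c=-\nabla D(p)$. For $0<\theta\le1$ and $\gamma>0$, the algorithm is

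$$b_l(t+1)=[\,b_l(t)+F_l(p(t))\,]_0^{B_l},\tag{1}$$

$$p_l(t+1)=[\,p_l(t)+\gamma(\theta b_l(t)+F_l(p(t)))\,]^+,\tag{2}$$

with $0\le b_l(0)\le B_l$ and $p(0)\ge0$. The brackets denote projection onto $[0,B_l]$ and $[0,\infty)$. For single routes and $\theta=1$, these are equations (1) and (16) of [3]. We put

$$\Lambda=\rho\bar L\bar S,\qquad \kappa=\gamma\Lambda.$$

A trajectory *converges* if $x(p(t))\to x^*$ and $b(t)\to0$. For $K\ge1$, it is *$K$-conditioned* if its prices stay in a bounded convex set that contains a minimizer of $D$ over $p\ge0$, and on which $D$ is $(\Lambda/K)$-strongly convex.

Strong concavity gives, for any $p$ and $p'$,

$$D(p')-D(p)\le-F(p')^T(p'-p)-\frac{\|x(p')-x(p)\|^2}{2\rho}.\tag{3}$$

Adding the same inequality with $p$ and $p'$ exchanged yields

$$\frac{\|F(p')-F(p)\|^2}{\Lambda}\le\frac{\|x(p')-x(p)\|^2}{\rho}\le-(F(p')-F(p))^T(p'-p).\tag{4}$$

In particular, $F$ is $\Lambda$-Lipschitz. For any sequence we write $\Delta y_t=y_{t+1}-y_t$.

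## III. Congestion Waves and Their Construction

Throughout this section, $2/3<\theta\le1$ and $\lambda=3\theta-2$. We shall arrange for each link of a ring to receive a pulse of traffic from its predecessor, and then to shed the same pulse onto its successor. The task is to make this shedding a best response to the prices it creates.

Fix an integer $n\ge2$. Let $g_t=0$ for $|t|\ge n$. For $|t|<n$, take either the *box* $g_t=1$ or the *parabola* $g_t=1-t^2/n^2$. In both cases the sums $h_t=\sum_{|s|\le t}g_s$ satisfy

$$h_t\ge(2t+1)/2,\qquad 0\le t<n.\tag{5}$$

Define

$$b^0_t=\sum_{s=t}^{t+2n-1}g_s,\qquad w^0_t=b^0_t+\theta\sum_{s<t}b^0_s,\qquad q^0_t=w^0_t-w^0_{t-2n}.$$

Then $\Delta b^0_t=g_{t+2n}-g_t$ and $\Delta w^0_t=\theta b^0_t+g_{t+2n}-g_t$. Thus $b^0$ and $w^0$ are the backlog and the scaled price of a link through which one pulse passes, and $q^0$ is the scaled price difference to the next link. Note that $b^0_t=0$ unless $-3n<t<n$, that $0\le b^0_t<2n$, and that $0\le w^0_t\le4n^2$.

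The threshold comes from the following identity.

**Lemma 3.1 (Ordering):** *For $0\le t<n$, we have $q^0_t\le q^0_{-t}$ and*

$$q^0_t-q^0_{-t-1}=(3\theta-2)h_t+2(1-\theta)(g_t-g_{t+1}).\tag{6}$$

*Moreover, $q^0_s\le q^0_{-n}$ whenever $|s|\ge n$.*

*Proof:* Let $o_s=\sum_{j>s}g_j-\sum_{j<s}g_j$. This sequence is odd, and $o_{-t}=h_t-g_t$ for $t\ge0$. For $|s|\le n$,

$$\Delta q^0_s=\theta(b^0_s-b^0_{s-2n})-2g_s=\theta o_s-(2-\theta)g_s.$$

Summing over $-t\le s<t$ gives $q^0_t-q^0_{-t}=-2(1-\theta)(h_t-g_t)\le0$. Adding $\Delta q^0_{-t-1}=\theta h_t-2(1-\theta)g_{t+1}$ gives (6).

For $s\le-n$ we have $q^0_s=w^0_s$, which is nondecreasing in this range. For $s\ge n$, the symmetry $b^0_j=b^0_{1-2n-j}$ gives

$$q^0_s=\theta\sum_{j\ge s-2n}b^0_j-b^0_{s-2n}\le\theta\sum_{j>-n}b^0_j=\theta\sum_{j\le-n}b^0_j\le w^0_{-n}=q^0_{-n}.\qquad\square$$

A pulse leaves the price higher than it found it. A small elasticity of demand will bring the price back before the pulse returns. Set

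$$\varepsilon=\lambda/12,\qquad \nu=\varepsilon/(20n^3).$$

Choose an integer $N\ge3$ so large that $\Pi=2nN$ satisfies

$$2^{4n+1}(1-\nu)^{\Pi-4n-1}\le1/2,\tag{7}$$

and let $\tilde g_t=\sum_{k\in\mathbb Z}g_{t-k\Pi}$.

**Lemma 3.2 (Periodicity):** *The system*

$$b_{t+1}=[b_t+f_t]^+,\qquad w_{t+1}=w_t+\theta b_t+f_t,\qquad f_t=\tilde g_{t+2n}-\tilde g_t-\nu w_t\tag{8}$$

*has a locally exponentially stable solution of period $\Pi$, with $0\le b_t<2n$, $0\le w_t\le5n^2$, $b_{-n}>0$, and*

$$0\le\Delta w^0_t-\Delta w_t\le\varepsilon,\qquad -5n\le t<\Pi-3n.\tag{9}$$

*Proof:* Start at time $-3n$ with $b=0$ and $w=P\in[0,n^2]$. Until time $\Pi-3n$, we may replace $\tilde g$ by $g$ in (8). We claim that for $-3n\le t\le n$,

$$0\le w_t\le5n^2,\qquad 0\le b^0_t-b_t\le5\nu n^2(t+3n).\tag{10}$$

Suppose this holds up to some time $t<n$. Then

$$\Delta w^0_t-\Delta w_t=\theta(b^0_t-b_t)+\nu w_t\in[0,\varepsilon],$$

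and likewise at earlier times. Hence $w_{t+1}\le P+w^0_{t+1}\le5n^2$. The bound on the backlog follows from $b_{t+1}=[b^0_{t+1}-(b^0_t-b_t)-\nu w_t]^+$. If $t<-n$, then $g_t=0$ and $w_{t+1}\ge(1-\nu)w_t\ge0$. If $t\ge-n$, then $b^0_{-n}=h_{n-1}$ and (5) give

$$w_{t+1}\ge w^0_{t+1}-4n\varepsilon\ge\theta h_{n-1}-n/3>0.$$

This proves (10), and also that $b_{-n}>0$, $b_n=0$ and $w_n>0$.

From time $n$ to time $\Pi-3n$, the buffer stays empty and $w$ is multiplied by $1-\nu$ at each step. By (7), the continuous map $P\mapsto w_{\Pi-3n}$ takes $[0,n^2]$ into itself. A fixed point gives a periodic solution. The times in (9) not yet covered belong, modulo $\Pi$, to this decay phase. At those times $\Delta w^0_t=0$ and $-\Delta w_t=\nu w_t\in[0,\varepsilon]$.

For stability, note that each step of (8) is 2-Lipschitz in the norm $|b|+|w|$. Since $b_n+f_n<0$, every state close to $(b_n,w_n)$ moves to one with $b=0$ and $w>0$. Each of the next $\Pi-4n-1$ steps then contracts its distance from the periodic solution by the factor $1-\nu$. By (7), a full period at least halves this distance. □

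For this solution let $q_t=w_t-w_{t-2n}$. Put $I_j=\{q_j,q_{-j}\}$ for $0\le j<n$, and

$$I_n=\{q_s: -3n\le s<\Pi-3n,\ |s|\ge n\}.$$

**Lemma 3.3 (Separation):** *For $0\le j<n$,*

$$\min I_j-\max I_{j+1}\ge\lambda(2j+1)/3.$$

*Proof:* By Lemma 3.1 and (5), the corresponding gap for $q^0$ is at least $\lambda(2j+1)/2$. By (9), for $-3n\le s<\Pi-3n$,

$$|\Delta q_s-\Delta q^0_s|\le\varepsilon,\qquad 0\le q^0_s-q_s\le2n\varepsilon.$$

If $j<n-1$, the times being compared differ by at most $2j+1$, so the gap shrinks by at most $(2j+1)\varepsilon$. If $j=n-1$, it shrinks by at most $2n\varepsilon\le2(2j+1)\varepsilon$. Since $\varepsilon=\lambda/12$, the claim follows. □

These lemmas yield our main result.

**Theorem 3.1:** *Let $2/3<\theta\le1$, and let $\gamma,\rho,c,B>0$ be arbitrary. There is a ring of links of capacity $c$ and buffer size $B$, with identical two-route sources, that satisfies the assumptions of Section II with $\bar L=1$ and $\bar S=2$, and on which (1)-(2) has a locally exponentially stable periodic orbit with nonconstant rates. Either of the following can be required.*

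*(a) The utility is quadratic.*

*(b) Provided $\kappa\le1$, the utility is piecewise quadratic and the orbit is $K$-conditioned with $K=10^5\lambda^{-5/2}\kappa^{-1/2}$.*

*Proof:* For (a), take the box with $2n-1\ge18/(\lambda\gamma\rho)$. For (b), take the parabola with $n=\lceil6/\sqrt{\lambda\kappa}\,\rceil$, noting that $\kappa=2\gamma\rho$. In both cases $n^2\ge18/(\lambda\gamma\rho)$, so $\mu:=\nu/\gamma\le\rho/2$. Also,

$$\frac{2j+1}{g_j-g_{j+1}}\ge\frac{18}{\lambda\gamma\rho}\quad\text{whenever } 0\le j<n \text{ and } g_j>g_{j+1}.\tag{11}$$

Let $a=\min\{c/2,B/(2n)\}$. Define a continuous function $\varphi$ on $[0,a]$, with $\varphi(0)=0$, as follows. On each nonempty interval $(ag_{j+1},ag_j)$, let $\varphi'$ rise linearly across the middle half of

$$[\gamma a\max I_{j+1},\ \gamma a\min I_j].$$

By Lemma 3.3 and (11), $\varphi''\ge3/\rho$ on each piece, and $\varphi'$ jumps upward between pieces. For the box there is only one piece. By construction, the maximizer of $qz-\varphi(z)$ over $z\in[0,a]$ equals $ag_j$ for all $q$ in a neighborhood of $\gamma aI_j$, $0\le j\le n$.

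Take $N$ links and $N$ sources, indexed modulo $N$. Source $i$ sends $y\in[0,2c]$ over link $i$ and $z\in[0,a]$ over link $i+1$, with utility

$$U_i(y,z)=\bar p\,(y+z)-\frac{(y+z-c)^2}{2\mu}-\varphi(z).$$

Choose $\bar p>0$ large enough that $U_i$ is increasing. It is $(1/\rho)$-strongly concave, because $\mu\le\rho/2$ and

$$2(y+z)^2+3z^2-(y^2+z^2)=(y+2z)^2.$$

Zero rates are strictly feasible.

In terms of its total rate $v=y+z$, source $i$ maximizes

$$\Big[(\bar p-p_i)v-\frac{(v-c)^2}{2\mu}\Big]+\big[(p_i-p_{i+1})z-\varphi(z)\big].\tag{12}$$

Let $\mathcal P=[\bar p,\bar p+5\gamma an^2]^N$. For prices in or near $\mathcal P$, maximizing the two brackets separately gives $v_i=c-\mu(p_i-\bar p)$ and $0<v_i-z_i<2c$, since $5\nu n^2<1$. The constraint on $y$ is therefore inactive.

Now set

$$p_i(t)=\bar p+\gamma a\,w_{t-2ni},\qquad b_i(t)=a\,b_{t-2ni}.$$

Then $p_i(t)-p_{i+1}(t)=\gamma a\,q_{t-2ni}$, so $z_i(t)=a\tilde g_{t-2ni}$. The excess demand at link $i$ is

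$$v_i-z_i+z_{i-1}-c=a\,f_{t-2ni}.$$

Prices are positive and backlogs are below $B$, so (1)-(2) reduces to (8), and we have a periodic orbit. Each $z_i$ takes both values $0$ and $a$. Near the orbit the values $z_i(t)$ do not change, so the system splits into $N$ copies of (8). Stability follows from Lemma 3.2.

Finally, (12) shows that on $\mathcal P$ the dual function is $\sum_i\mu(p_i-\bar p)^2/2$ plus a convex function. At $p=(\bar p,\dots,\bar p)$ all the $z_i$ are equal, so $F=0$ and this point minimizes $D$. In case (b) we have $n\le7/\sqrt{\lambda\kappa}$, and hence

$$\Lambda/\mu=240\kappa n^3/\lambda\le10^5\lambda^{-5/2}\kappa^{-1/2}.\qquad\square$$

The ring grows as $\gamma$ decreases. If a source has a minimum total rate, two links suffice, and the shape of its utility is immaterial.

**Theorem 3.2:** *Let $2/3<\theta\le1$ and $\gamma>0$. Let one source use two parallel links, with rate set $\{x\ge0:2\le x_1+x_2\le3\}$ and any continuously differentiable, increasing, strongly concave utility. If the buffers are large enough, and both capacities equal $1+\delta$ with $\delta>0$ small enough, then there is a trajectory on which both prices tend to infinity and the rates alternate between $(0,2)$ and $(2,0)$.*

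*Proof:* Let $A=\max(|\partial_1U|+|\partial_2U|)$. The first-order optimality condition shows that $x(p)=(0,2)$ when $p_2\ge A$ and $p_1-p_2\ge A$, and symmetrically with the links exchanged. Choose an integer $\sigma\ge2$ with $\gamma\lambda\sigma/2>A$, and buffers of size at least $\sigma$.

Start with backlogs $(\sigma(1-\delta),0)$, and suppose that the rates are $(0,2)$ for $\sigma$ steps. Then

$$b_1(t)=[\sigma(1-\delta)-(1+\delta)t]^+,\qquad b_2(t)=(1-\delta)t,$$

so at time $\sigma$ the backlogs have been exchanged. While prices are positive, $Q=(p_1-p_2)/\gamma$ obeys $\Delta Q_t=\theta(b_1(t)-b_2(t))-2$. Choose $Q_0$ so that $Q_\sigma=-Q_0$. For $\delta=0$, the sequence $Q$ is concave, and

$$Q_0=\sigma(1-\theta/2),\qquad Q_{\sigma-1}=\lambda\sigma/2+2(1-\theta).$$

Both are at least $\lambda\sigma/2$. Thus $\gamma Q_t>A$ for $0\le t<\sigma$, and by continuity this persists for small $\delta>0$. For small $\delta$, the sum $p_1+p_2$ also increases at each step by at least $\gamma(\theta\sigma(1-3\delta)-2\delta)>0$. If this sum is large initially, both prices stay above $A$, and the assumed rates are the actual ones. The argument repeats with the links exchanged. □

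## IV. Convergence of the Algorithm

We first study one link driven by a bounded excess demand sequence $F_t$. Drop the link index, write time as a subscript, and define

$$\pi_t=p_t/\gamma,\qquad u_t=\Delta\pi_t,\qquad d_t=\Delta b_t,$$

$$G_t=u_t-\theta b_t=\max\{F_t,-\pi_t-\theta b_t\}.$$

Then $|G_t|\le|F_t|$. Below, $\sum_t$ runs over $0\le t<T$, and $C$ denotes constants that may depend on the trajectory and the parameters but not on $T$. By (3) and (4), every network trajectory satisfies

$$\frac{D(p(T))-D(p(0))}{\gamma}\le\sum_{\text{links}}\sum_t\Big[-F_{t+1}u_t-\frac{(\Delta F_t)^2}{2\kappa}\Big].\tag{13}$$

The left side is bounded below, since $D(p)\ge U(x^*)$ for $p\ge0$.

**Lemma 4.1 (Dichotomy):** *Either $\pi_t\ge b_t$ for all large $t$, or $u$, $d$ and $G$ are absolutely summable. When $\pi_t\ge b_t$, we have $b_{t+1}=[b_t+G_t]_0^B$. If in addition $G_t\ne F_t$, then $F_t<G_t\le0$ and $\pi_{t+1}=b_{t+1}=0$.*

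*Proof:* If $\pi_t\ge b_t$, then $\pi_{t+1}\ge[b_t+F_t]^+\ge b_{t+1}$. If this never occurs, then always $b_{t+1}>0$, so $b_{t+1}\le b_t+F_t$ and

$$0<b_{t+1}-\pi_{t+1}\le b_t-\pi_t-\theta b_t.$$

Thus $b$ is summable, hence so is $\pi$, and the first claim follows. If $\pi_t\ge b_t$ and $G_t\neq F_t$, then $G_t=-\pi_t-\theta b_t$, so $\pi_{t+1}=0$ and $b_t+F_t<b_t+G_t\le0$. This gives the remaining claims. □

Lemmas 4.2 and 4.3 are immediate in the summable case. In their proofs we therefore discard finitely many terms and assume $\pi_t\ge b_t$.

**Lemma 4.2 (Dissipation):** *If $0<\theta\le2/3$ and $k=(2+\theta)/8$, then*

$$-\sum_tF_{t+1}u_t\le C+k\sum_t(\Delta F_t)^2.$$

*Proof:* The sequence $E_t=\frac\theta2b_{t+1}^2-\frac\theta4G_t^2$ is bounded. Using a prime for each advance in time, it suffices to show that

$$E'-E\le F'u+k(F'-F)^2.\tag{14}$$

Suppose first that $G'=F'$. Then $|G'-G|\le|F'-F|$. Indeed, if $G\ne F$, then $\pi'=b'=0$, and so $G'\ge0\ge G>F$. The number $\ell=G-d$ lies between $0$ and $G$, and $u=\theta b'+(1-\theta)G+\theta\ell$. Since $(b'')^2\le(b'+G')^2$,

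$$E'-E-G'u\le\frac\theta4(G'-G)^2-\Big(1-\frac{3\theta}2\Big)GG'-\theta\ell G'.$$

If $GG'\ge0$, the last two terms are nonpositive. Otherwise their sum is at most

$$(1-\theta/2)|GG'|\le\tfrac14(1-\theta/2)(G'-G)^2.$$

In either case (14) follows.

Suppose next that $G'\ne F'$. Then $b''=0$ and $|G'|\ge\pi'$, so $E'-E\le\frac\theta4(G^2-(\pi')^2)$. We have $Fu\ge Gu$, because $u\le0$ whenever $F\ne G$. Minimizing over $F'$ shows that the right side of (14) is at least

$$Fu-\frac{2u^2}{2+\theta}\ge Gu-\Big(1-\frac\theta4\Big)u^2.$$

After substituting $G=u-\theta b$, it remains to verify that

$$\theta^2b^2+(4-2\theta)bu\le(\pi')^2.\tag{15}$$

If $u\le-b$, the left side is nonpositive. Otherwise $\pi'\ge b+u>0$, and $(b+u)^2$ exceeds the left side of (15) by

$$(u-(1-\theta)b)^2+2\theta(1-\theta)b^2\ge0.\qquad\square$$

**Theorem 4.1:** *If $0<\theta\le2/3$ and*

$$\gamma<\frac{4}{(2+\theta)\rho\bar L\bar S},$$

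*then every trajectory converges, on every network that satisfies the assumptions of Section II.*

*Proof:* The condition on $\gamma$ says that $k<1/(2\kappa)$. By (13) and Lemma 4.2, $D(p(t))$ is bounded and $\Delta F_t\to0$ at every link. Strict feasibility makes the sublevel sets of $D$ in $p\ge0$ bounded, so the trajectory is bounded.

Let $(b,p)$ be any limit point. By continuity, the trajectory starting from it is bounded and has constant excess demand $F$. Boundedness of its prices rules out $F_l>0$, and forces $b_l=0$ if $F_l=0$. If $F_l<0$, first the backlog and then the price of link $l$ vanish in finite time. This trajectory therefore reaches a price $\hat p$ with $F(\hat p)\le0$ and $\hat p^TF(\hat p)=0$, so $x(\hat p)=x^*$. Since $F(p)=F(\hat p)$, (4) gives $x(p)=x^*$.

Hence $x(p(t))\to x^*$. A link with spare capacity at $x^*$ eventually empties. Every other link has zero backlog at every limit point. Thus $b(t)\to0$. □

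Above the threshold, changes in backlog can add energy. We bound this gain, and then charge it to the increases in price that accompany it.

**Lemma 4.3 (Energy gain):** *For $0<\theta\le1$,*

$$-\sum_tF_{t+1}u_t\le C+\sum_t\big[(\Delta F_t)^2+4d_t^2-G_t^2/2\big].$$

*Proof:* We have

$$F_{t+1}u_t=\theta F_{t+1}b_{t+1}+(F_t+\Delta F_t)(G_t-\theta d_t).$$

Since $F_t<d_t$ only if $b_{t+1}=0$,

$$F_tb_t+F_td_t=F_tb_{t+1}\ge d_tb_{t+1}\ge(b_{t+1}^2-b_t^2)/2.$$

Summing, and using $|G_t-\theta d_t|\le|G_t|$, we obtain

$$\sum_tF_{t+1}u_t\ge-C+\sum_t\big[F_t(G_t-2\theta d_t)-|\Delta F_t||G_t|\big].$$

If $F_t\ne G_t$, then $G_t-2\theta d_t=\theta b_t-\pi_t\le0$. Hence always $F_t(G_t-2\theta d_t)\ge G_t^2-2|G_td_t|$. Now use $2|Gd|\le G^2/4+4d^2$ and $|\Delta F||G|\le G^2/4+(\Delta F)^2$. □

**Lemma 4.4 (Price excursions):** *Let $2/3<\theta\le1$, let $\pi_t$ be bounded, and put $e_t=\pi_t-\pi^*$ for a constant $\pi^*$. For every integer $m\ge8$,*

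$$\sum_td_t^2\le C+4m^2\sum_t(\Delta F_t)^2+\frac{288}{m^3}\sum_t\big(2|e_tG_t|+G_t^2\big).$$

*Proof:* For $t\ge m$, let $\omega_t=\sum_{s=t-m}^{t-1}|\Delta F_s|$. By the Cauchy-Schwarz inequality, the times with $|d_t|\le2\omega_t$ contribute at most $4m^2\sum_t(\Delta F_t)^2$.

At any other time $t\ge m$, we have $|F_t|\ge|d_t|>2\omega_t$, so $1/2\le F_s/F_t\le3/2$ for $t-m\le s\le t$. The buffer is not clipped at any step $t-m\le s<t$, since it would then remain at that boundary and give $d_t=0$. If $F_t>0$, it follows that

$$u_s\ge\theta b_s\ge(s-t+m)F_t/3.$$

If $F_t<0$, it follows that

$$u_s\ge\theta b_{s+1}-(1-\theta)|F_s|\ge\big((t-s-1)/3-1/2\big)|F_t|.$$

In both cases, summation gives

$$e_t-e_{t-m}\ge m(m-4)|F_t|/6\ge m^2|d_t|/12.$$

Let $\psi_t=e_t|e_t|$. An increase of $e$ by $r\ge0$ increases $e|e|$ by at least $r^2/2$. Thus $d_t^2\le288m^{-4}(\psi_t-\psi_{t-m})$ at these times, and their total contribution is at most $288m^{-3}\sum_t[\Delta\psi_t]^+$.

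Since $\psi$ is bounded, $\sum_t[\Delta\psi_t]^+\le C+\sum_t[-\Delta\psi_t]^+$. Finally, $\psi$ decreases only when $G_t\le u_t<0$, and then by at most $2|e_tG_t|+G_t^2$. □

**Theorem 4.2:** *If $2/3<\theta\le1$ and $\kappa\le10^{-14}K^{-2}$, then every $K$-conditioned trajectory converges, on every network that satisfies the assumptions of Section II.*

*Proof:* Here $\pi,e,F,G$ denote vectors over the links. Let $\gamma\pi^*$ be the minimizer in the definition of $K$-conditioning, and let $F^*$ be the excess demand there.

We first derive a standard error bound. The vector $H=[\pi+F]^+-\pi$ satisfies $\|H\|\le\|G\|$. The projection inequality gives $(F-H)^T(e+H)\ge0$, and optimality gives $(F^*)^T(e+H)\le0$. Together with strong convexity and (4), these imply

$$\frac\kappa K\|e\|^2\le-(F-F^*)^Te\le(1+\kappa)\|e\|\|H\|.$$

Hence $\|e\|\le(2K/\kappa)\|G\|$, and $2\|e\|\|G\|+\|G\|^2\le(5K/\kappa)\|G\|^2$. Substituting Lemmas 4.3 and 4.4 into (13), we obtain

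$$\Big(\frac1{2\kappa}-1-16m^2\Big)\sum_t\|\Delta F_t\|^2+\Big(\frac12-\frac{5760K}{\kappa m^3}\Big)\sum_t\|G_t\|^2\le C.$$

Take $m=\lfloor1/(6\sqrt\kappa)\rfloor\ge1/(7\sqrt\kappa)$. The first coefficient is positive. The second is at least $1/2-2\cdot10^6K\sqrt\kappa\ge3/10$. Therefore $G_t\to0$, and so $e_t\to0$ and $u_t\to0$. It follows that $b_t=(u_t-G_t)/\theta\to0$ and $x(p(t))\to x(\gamma\pi^*)=x^*$. □

## V. Implications of the Bounds

Let $\kappa^*(\theta,K)$ be the infimum of the normalized step sizes $\kappa$ for which some network of Section II has a $K$-conditioned trajectory that does not converge.

**Corollary 5.1:** *For every $K\ge1$,*

$$\frac4{2+\theta}\le\kappa^*(\theta,K)\le2+\theta\qquad\text{if }0<\theta\le\tfrac23,$$

$$\frac{10^{-14}}{K^2}\le\kappa^*(\theta,K)\le\frac{3\cdot10^{10}}{(3\theta-2)^5K^2}\qquad\text{if }\tfrac23<\theta\le1.$$

*Proof:* The lower bounds are Theorems 4.1 and 4.2. Next take one link and one source with quadratic utility, so that $F(p)=-\rho(p-\bar p)$ near some $\bar p>0$. If $\kappa=2+\theta$ and $a>0$ is small, the pair $(b,F)$ alternates between $(0,a)$ and $(a,-(1+\theta)a)$. This orbit is 1-conditioned, so $\kappa^*\le2+\theta\le3$ for all $\theta$ and $K$.

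For $\theta>2/3$, let $\kappa_0=10^{10}\lambda^{-5}K^{-2}$. If $\kappa_0\le1$, Theorem 3.1(b) gives $\kappa^*\le\kappa_0$. Otherwise $\kappa^*\le3\le3\kappa_0$. □

Thus, for $\theta\le2/3$, a designer needs only an upper bound on how strongly demand reacts to price. For larger $\theta$, that information is insufficient. The networks that defeat it have sources that change routes readily but barely change their total rates.

Linear analysis does not reveal this threshold. If the projections are removed and $D$ is quadratic, an eigenvalue $\eta>0$ of $\gamma\nabla^2D$ contributes the characteristic polynomial $(\zeta-1)^2+\eta(\zeta-1)+\theta\eta$. Its roots lie inside the unit circle whenever $0<\theta<1$ and $\eta<4/(2-\theta)$.

The waves also cause a lasting loss under the criterion of [3], which is utility minus a backlog penalty. No buffer overflows on the orbit of Theorem 3.1, so the mean rates are feasible, and by concavity the mean utility is at most $U(x^*)$. The mean penalty is positive, since every buffer is occupied during each period. The mean reward is therefore strictly below that of the rates $x^*$ with empty buffers, and an open set of initial conditions is attracted to this behavior.

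## VI. Conclusions and Future Research

We have determined how much backlog feedback the dual algorithm tolerates in synchronous, delay-free multipath networks with strongly concave utilities. A step size rule of the classical form holds up to the weight $2/3$, including the endpoint. It fails for every larger weight up to the value one obtained in [3], and in this range the critical step size is of order $K^{-2}$.

Several questions remain. We have not optimized the constants in Corollary 5.1, and the true dependence on $3\theta-2$ near the threshold is undetermined. It would be useful to know how the threshold moves under delay or asynchronous updates. One may also ask whether a source law that limits the speed of route changes can make the full weight $\theta=1$ safe without a bound on the condition number.
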